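# A Short Proof of the Stationarity Bound for Distributed Cubic Newton with Compression and Byzantine Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Maity, Mazumdar and Ramchandran (2021) bound the gradient and the smallest Hessian eigenvalue at some iterate of a distributed cubic-regularized Newton method with compressed messages and Byzantine workers. We prove their theorem in a few lines, by applying the first and second derivative tests to the sub-problem of one good worker. The argument holds in every round and needs no descent inequality and no analysis of compression or trimming. As in the original proof, the constants depend on $\Gamma$, the largest norm of a good worker's solution. Two examples show that the theorem is false if this dependence is dropped. We also give a separate convergence rate, free of $\Gamma$, for the case where the good workers' solutions roughly agree.

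## 1. Introduction

In Federated Learning and other data-parallel systems, a center machine trains a model from messages sent by many workers. The messages are compressed to save bandwidth, and some workers may be Byzantine, that is, free to send anything. When the loss is non-convex, a small gradient does not rule out a saddle point, so one also wants a lower bound on the Hessian.

Ghosh et al. (2021), henceforth GMMR, address these issues with a distributed form of the method of Nesterov and Polyak (2006). Each worker minimizes a local cubic model and compresses the minimizer. The center discards the longest messages and averages the rest. Their main theorem (Theorem 4 in the arXiv numbering) bounds the gradient by $\mathcal O(T^{-2/3})$ and the negative curvature by $\mathcal O(T^{-1/3})$ at one of $T$ iterates, up to the dissimilarity between workers.

Their proof expands the change in the loss over good, trimmed and Byzantine workers, bounds the resulting terms, and telescopes. This produces a round in which the scaled local solutions are short. The optimality conditions of that round are then carried over to the next iterate. Throughout, the error terms are controlled by treating the largest norm $\Gamma$ of a good worker's solution as a constant.

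In this work, we observe that the scaled solutions already have length at most $c\Gamma/T$ in *every* round, so there is no round to search for. We also use the optimality conditions at the iterate where the model was built, so there is nothing to carry over. These two changes remove the center's update from the proof.

### 1.1 Our Contributions

We prove the theorem of GMMR for the same algorithm, assumptions and range of parameters (Theorem 1). The whole proof is Fact 1 and Section 5.2. It gives explicit bounds for every run, with no hypothesis on the size of $\Gamma$. Under GMMR's convention on constants, it improves both rates to $\mathcal O(1/T)$.

The quantity $\Gamma$ appears in GMMR's proof but not in their statement, so one could read the statement as promising constants independent of $\Gamma$. We do not prove that reading, because it is false (Section 4). Theorem 3 recovers the rates $T^{-2/3}$ and $T^{-1/3}$ without $\Gamma$ under an additional hypothesis. Neither the examples nor Theorem 3 are used to prove Theorem 1.

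**Preliminaries:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\lambda_{\min}$ for the smallest eigenvalue. A point $x$ is approximately second-order stationary when $\|\nabla f(x)\|$ is small and $\lambda_{\min}(\nabla^2 f(x))$ is not far below zero.

### 1.2 Problem Formulation

The loss is $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb R^d$, and worker $i$ holds $f_i$. Of the $m$ workers, $\alpha m$ are Byzantine. The others are called good and form the set $\mathcal M$.

**Definition ($\delta$-approximate compressor; Karimireddy et al., 2019).** For $\delta\in(0,1]$, this is a map $Q$ with $\|Q(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$.

We abbreviate $\kappa=1+\sqrt{1-\delta}$, so that $\|Q(x)\|\le\kappa\|x\|$.

## 2. Related Work

**Saddle point avoidance algorithms:** Nesterov and Polyak (2006) proved the rates $T^{-2/3}$ and $T^{-1/3}$ for centralized cubic regularization. Inexact derivatives are treated by Cartis et al. (2011) and Tripuraneni et al. (2018). Fact 1 below is an elementary, slightly weaker form of the optimality conditions of Nesterov and Polyak.

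**Compression:** Avdiukhin and Yaroslavtsev (2021) and Chen et al. (2024) obtain second-order guarantees for compressed stochastic gradient methods. Liu et al. (2023) give a distributed second-order method with $\mathcal O(d)$ communication per round. These results concern other algorithms.

**Byzantine resilience:** Yin et al. (2019) escape saddle points under Byzantine attack with a perturbed gradient method. Ghosh et al. (2020) apply norm-based trimming to Newton steps. The work closest to ours is GMMR, whose last step also combines the optimality conditions with the dissimilarity bounds. A related workshop paper is Ghosh et al. (2023). We have not examined its proofs, and all our comparisons are with the arXiv text of GMMR. We know of no earlier simplification of that proof.

## 3. Distributed Cubic Regularized Newton with Compression and Byzantine Workers

We first recall the method. Its parameters are $M,\eta,\gamma>0$ and a trimming fraction $\beta$, with $\beta m$ an integer. At the iterate $x_k$, worker $i$ has $g_{i,k}=\nabla f_i(x_k)$, $H_{i,k}=\nabla^2f_i(x_k)$ and the model

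$$
p_{i,k}(s)=g_{i,k}^\top s+\frac\gamma2 s^\top H_{i,k}s+\frac{M\gamma^2}{6}\|s\|^3. \tag{1}
$$

> **Algorithm 1 (GMMR).** Start from $x_0$. For $k=0,\dots,T-1$:
>
> 1. The center broadcasts $x_k$.
> 2. Each good worker finds a minimizer $s_{i,k+1}$ of $p_{i,k}$ over $\mathbb R^d$ and sends $Q(s_{i,k+1})$. Each Byzantine worker sends any vector.
> 3. The center averages the $(1-\beta)m$ shortest messages to obtain $v_k$, and sets $x_{k+1}=x_k+\eta v_k$.

### 3.1 Theoretical Guarantees

The assumptions are those of GMMR.

**Assumption 1.** $f$ is twice continuously differentiable and $f^*=\inf f>-\infty$.

**Assumption 2.** $f$, $\nabla f$ and $\nabla^2f$ are Lipschitz with constants $L$, $L_1$ and $L_2$ respectively.

**Assumption 3 (Gradient dissimilarity).** $\|\nabla f(x_k)-g_{i,k}\|\le\epsilon_g$ for all $k$ and all $i\in\mathcal M$.

**Assumption 4 (Hessian dissimilarity).** $\|\nabla^2 f(x_k)-H_{i,k}\|\le\epsilon_H$ for all $k$ and all $i\in\mathcal M$.

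Following the appendix of GMMR, we set

$$
\Gamma=\max_{i\in\mathcal M,\ 0\le k<T}\|s_{i,k+1}\|,
$$

and we let $\mathcal O(\cdot)$ hide $\Gamma$, the step-size constant $c$ and the constants in the assumptions.

**Theorem 1.** *Let $0\le\alpha\le\beta\le\frac12$ and let Assumptions 1–4 hold. For all $M,\eta,\gamma>0$ and every $0\le k<T$, Algorithm 1 satisfies*

$$
\|\nabla f(x_k)\|\le\epsilon_g+(L_1+\epsilon_H)\gamma\Gamma+\frac M2(\gamma\Gamma)^2,
\qquad
\lambda_{\min}(\nabla^2f(x_k))\ge-\epsilon_H-M\gamma\Gamma. \tag{2}
$$

*In particular, if $M=\mathcal O(m\kappa^3)$ and $\eta=\gamma=c/T$, then $\{x_i\}_{i=1}^T$ contains a point $\tilde x$ with*

$$
\|\nabla f(\tilde x)\|\le\frac{\chi_1}{T^{2/3}}+\epsilon_g+\mathcal O(1/T),
\qquad
\lambda_{\min}(\nabla^2f(\tilde x))\ge-\frac{\chi_2}{T^{1/3}}-\epsilon_H-\mathcal O(1/T), \tag{3}
$$

*where*

$$
\chi_1=\mathcal O\Big(\frac{(1-\alpha)\kappa^2}{2(1-\beta)}+m\kappa^3\Big),
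\qquad
\chi_2=\mathcal O\Big(m\kappa^3+\frac{(1-\alpha)\kappa}{1-\beta}\Big).
$$

**Remark 1 (Comparison with GMMR).** Statement (3) is their theorem, and the convention on $\Gamma$ is theirs. Their $\mathcal O(1/T)$ terms are multiples of $\eta\Gamma$ and $(\eta\Gamma)^2$. Their $\chi_1$ and $\chi_2$ are bounded by asserting that a quantity $\lambda_\Gamma\ge L\eta\Gamma$ is $\mathcal O(1/T)$. Nothing is lost when $\Gamma$ is large, either: Section 5.3 shows that (2) recovers their explicit $\chi_1$, and their explicit $\chi_2$ up to a factor of 2, for every value of $\Gamma$.

**Remark 2 (What the theorem means).** The theorem bounds stationarity in terms of the size of the local solutions. It is not a convergence rate for a fixed problem. Indeed,

$$
\gamma\,p_{i,k}(u/\gamma)=g_{i,k}^\top u+\frac12u^\top H_{i,k}u+\frac M6\|u\|^3 \tag{4}
$$

does not involve $\gamma$. Fix the losses, $x_0$ and $M$, and let $\gamma=c/T$. If some good worker has $g_{i,0}\ne0$, then (4) shows that $\Gamma$ grows at least linearly in $T$. Also, by (2) with $k=0$, one can have $\Gamma=o(T)$ only if $x_0$ already meets the tolerances $\epsilon_g$ and $\epsilon_H$. The original bound has the same limitation, and Section 4 shows that no proof can remove $\Gamma$ from it.

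The two corollaries of GMMR are the case $\kappa=1$.

**Corollary 2 (No compression, with or without Byzantine workers).** *In the setting of Theorem 1, let $\delta=1$, $M=\mathcal O(m)$ and $\eta=\gamma=c/T$. Then (3) holds with $\chi_1,\chi_2=\mathcal O(m)$. This includes the case $\alpha=\beta=0$.*

A rate without $\Gamma$ is available when the center's update stays close to one good worker's step.

**Theorem 3 (A rate without $\Gamma$).** *Let $0\le\alpha\le\beta\le\frac12$, let Assumptions 1–4 hold, and let $\eta=\gamma$. Suppose that in each round $k$ some good worker $j=j(k)$ satisfies $\|s_{i,k+1}-s_{j,k+1}\|\le\sigma\|s_{j,k+1}\|$ for all $i\in\mathcal M$, where $\sigma\ge0$. Suppose also that*

$$
\theta:=\kappa(1+\sigma)-1+\frac{2\alpha}{1-\beta}<1,
\qquad
\mu:=(1-\theta^3)M\ge8L_2.
$$

*Put*

$$
r=\max\Big\{\Big(\frac{24(f(x_0)-f^*)}{\mu T}\Big)^{1/3},\ \Big(\frac{48\epsilon_g}{\mu}\Big)^{1/2},\ \frac{24\epsilon_H}{\mu}\Big\}.
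$$

*Then for some $k<T$ the point $y_k=x_k+\eta s_{j(k),k+1}$ satisfies*

$$
\|\nabla f(y_k)\|\le\epsilon_g+\epsilon_Hr+\frac{M+L_2}2r^2,
\qquad
\lambda_{\min}(\nabla^2f(y_k))\ge-\epsilon_H-(M+L_2)r.
$$

**Remark 3.** Theorem 3 has the centralized rates, with error floors of order $\epsilon_g+\epsilon_H^2$ and $\sqrt{\epsilon_g}+\epsilon_H$. It concerns the point proposed by a good worker, which need not be an iterate. Its agreement hypothesis does not follow from Assumptions 1–4.

### 3.2 Solution of the cubic sub-problem

Theorem 1 does not require global minimization of (1). Its proof uses only $\nabla p_{i,k}(s_{i,k+1})=0$ and $\nabla^2p_{i,k}(s_{i,k+1})\succeq0$, so any local minimizer will do. The proof also makes no use of $Q$, so it holds for every realization of a randomized compressor.

## 4. Examples

We show that both inequalities in (3) can fail if the constants must be independent of $\Gamma$ and $T$, even when they may depend on everything else. Both examples have $d=1$ and $\delta=1$, and work for all $M,\eta,\gamma>0$. They satisfy Assumptions 1–4 with $L=L_1=L_2=1$ and $\epsilon_g=\epsilon_H=\epsilon$, for any fixed $\epsilon\in(0,\frac12]$.

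Consider (1) in one dimension, with gradient $g\ne0$ and Hessian $h$. Zero is not a critical point, and comparing $s$ with $-s$ shows that a minimizer has the sign of $-g$. Setting the derivative to zero gives the unique minimizer

$$
s=-\operatorname{sign}(g)\,t/\gamma,\qquad\text{where $t$ is the positive root of }\ \tfrac M2t^2+ht=|g|. \tag{5}
$$

**Good workers cancel each other:** Let $m$ be even, $\alpha=\beta=0$ and $f_i(x)=\cos x+(-1)^i\epsilon\sin x$, so that $f(x)=\cos x$. At $x_0=0$ the local gradients are $\pm\epsilon$ and every local Hessian is $-1$. By (5) the messages cancel in pairs. Hence $x_k=0$ and $f''(x_k)=-1<-\epsilon_H$ for all $k$.

**Byzantine workers cancel the good ones:** Let $f_i(x)=\sin x$ for all $i$, and let $x_0=\pi/4$. Take $\alpha<\beta<\frac12$ with $2\alpha+\beta>1$, for instance $m=20$, $\alpha=0.35$ and $\beta=0.4$. All good workers send the same $s\ne0$. The Byzantine workers send $-\tau s$, where $\tau=(1-\alpha-\beta)/\alpha\in(0,1)$. This is the negative update attack from GMMR's experiments, with a tuned factor.

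The Byzantine messages are strictly shorter, so the center keeps all $\alpha m$ of them, together with $(1-\alpha-\beta)m$ good ones. The kept messages sum to zero. Hence $x_k=\pi/4$ for all $k$, so $f'(x_k)=1/\sqrt2>\epsilon_g$ and $f''(x_k)=-1/\sqrt2<-\epsilon_H$.

In both examples $\Gamma=t/\gamma$, in agreement with Theorem 1. GMMR suggest controlling $\Gamma$ through a bounded domain for the sub-problem. Restricting it to $[-D,D]$ only replaces $t$ by $\min\{t,\gamma D\}$ in (5), so both runs still stall.

## 5. Appendix

Sections 5.1 and 5.2 form the complete proof of Theorem 1. The last two subsections support Remark 1 and Theorem 3.

### 5.1 A useful fact

**Fact 1.** *If $H$ is symmetric and $s$ minimizes $g^\top s+\frac\gamma2s^\top Hs+\frac{M\gamma^2}6\|s\|^3$, then*

$$
g=-\gamma Hs-\frac{M\gamma^2}2\|s\|s,
\qquad
H\succeq-M\gamma\|s\|I. \tag{6}
$$

*Proof.* The function $\|s\|^3$ is twice continuously differentiable. Its gradient is $3\|s\|s$, and its Hessian is $3\|s\|I+3ss^\top/\|s\|\preceq6\|s\|I$, read as zero at $s=0$. At a minimizer, the gradient of the model vanishes and its Hessian is positive semidefinite. These two conditions give (6). ∎

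### 5.2 Proof of Theorem 1

Fix $k<T$ and any good worker $i$. Assumptions 2 and 4 give $\|H_{i,k}\|\le L_1+\epsilon_H$. By Assumptions 3 and 4, Fact 1 and $\|s_{i,k+1}\|\le\Gamma$,

$$
\|\nabla f(x_k)\|\le\epsilon_g+\|g_{i,k}\|\le\epsilon_g+(L_1+\epsilon_H)\gamma\Gamma+\frac M2(\gamma\Gamma)^2,
$$

$$
\lambda_{\min}(\nabla^2f(x_k))\ge\lambda_{\min}(H_{i,k})-\epsilon_H\ge-M\gamma\Gamma-\epsilon_H.
$$

This is (2).

Now let $\gamma=c/T$, and set $\chi_1=Mc^2\Gamma^2/2$ and $\chi_2=Mc\Gamma$. Both are $\mathcal O(m\kappa^3)$, and so have the stated orders. For $T\ge2$, take $\tilde x$ to be any of $x_1,\dots,x_{T-1}$. Then (2) reads

$$
\|\nabla f(\tilde x)\|\le\frac{\chi_1}{T^2}+\epsilon_g+\frac{c(L_1+\epsilon_H)\Gamma}{T},
\qquad
\lambda_{\min}(\nabla^2f(\tilde x))\ge-\frac{\chi_2}T-\epsilon_H,
$$

which implies (3). For $T=1$, (3) holds at $x_1$ because $\|\nabla f\|\le L=L/T$ and $\|\nabla^2f\|\le L_1=L_1/T$. ∎

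### 5.3 Comparison with the explicit constants of GMMR

Here we use only definitions from the appendix of GMMR. Take $\eta=\gamma=c/T$, and write $\rho=\gamma\Gamma$ and $a=(1-\alpha)/(1-\beta)$. Their constants, which we call $\bar\chi_1$ and $\bar\chi_2$, are built from

$$
\psi=\frac{f(x_0)-f^*+T\lambda_\Gamma}{\lambda_{comp}},
$$

with $M$ chosen so that $\lambda_{comp}>0$. Dropping terms from their definitions and using $1-\alpha\ge\frac12$ gives

$$
\bar\chi_1\ge\frac M2\psi^{2/3},\qquad
\bar\chi_2\ge\frac M2\psi^{1/3},\qquad
\lambda_{comp}\le\frac{aM}{4m},\qquad
\lambda_\Gamma\ge\frac{a\rho}{2m}\big[L+\epsilon_g+(L_1+\epsilon_H)\rho\big].
$$

The first identity in (6), applied to a solution of norm $\Gamma$, shows that the bracket is at least $M\rho^2/2$. Hence $\psi/T\ge\lambda_\Gamma/\lambda_{comp}\ge\rho^3$. So the terms of (2) satisfy

$$
\frac M2\rho^2\le\frac{\bar\chi_1}{T^{2/3}},\qquad M\rho\le\frac{2\bar\chi_2}{T^{1/3}}
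$$

for every $\Gamma$.

The remaining term of (2) is $(L_1+\epsilon_H)\rho$. GMMR's gradient estimate also has a term linear in the step length, with coefficient $2a\kappa L_1-(\gamma/\eta)(L_1-\epsilon_H)$. They discard it by taking $\gamma/\eta$ large. With $\eta=\gamma$, as in their theorem, this coefficient is at least $L_1+\epsilon_H$, and the term belongs to the $\mathcal O(1/T)$ remainder, as it does here.

### 5.4 Proof of Theorem 3

We use the minimum value of the cubic model as a potential. This value appears in Nesterov and Polyak (2006). Measuring progress by such an envelope is a known technique; see Themelis et al. (2018), Davis and Drusvyatskiy (2019), and Kabgani and Ahookhosh (2024).

Write $s=s_{j(k),k+1}$ and $r_k=\|y_k-x_k\|=\eta\|s\|$. Each good message lies within $(\kappa(1+\sigma)-1)\|s\|$ of $s$, and so has norm at most $\kappa(1+\sigma)\|s\|$. There are at least $(1-\beta)m$ good messages, so every kept message obeys the same norm bound. A kept Byzantine message therefore lies within $(\kappa(1+\sigma)+1)\|s\|$ of $s$. At most a fraction $\alpha/(1-\beta)$ of the kept messages are Byzantine, and averaging gives

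$$
\|x_{k+1}-y_k\|\le\theta r_k. \tag{7}
$$

Let $q_k(y)=f(x_k)+\gamma\,p_{j(k),k}((y-x_k)/\gamma)$, which is minimized at $y_k$. By (4), Taylor's theorem and Assumptions 2–4,

$$
\Big|q_k(y)-f(y)-\frac M6\|y-x_k\|^3\Big|\le E(\|y-x_k\|),
\qquad
E(t)=\epsilon_gt+\frac{\epsilon_H}2t^2+\frac{L_2}6t^3.
$$

Set $\Phi_k=q_k(y_k)$ for $k<T$, and $\Phi_T=f^*$. Then $\Phi_0\le q_0(x_0)=f(x_0)$, and for $k<T$,

$$
\Phi_k\ge f(y_k)+\frac M6r_k^3-E(r_k),
\qquad
\Phi_{k+1}\le f(y_k)+\frac M6\theta^3r_k^3+E(r_k).
$$

For $k<T-1$, the second inequality follows from $\Phi_{k+1}\le q_{k+1}(y_k)$ and (7). For $k=T-1$, it follows from $f^*\le f(y_k)$. Subtracting,

$$
\Phi_k-\Phi_{k+1}\ge\frac\mu6r_k^3-2E(r_k).
$$

If $r_k>r$, each of the three terms of $E(r_k)$ is at most $\mu r_k^3/48$, so

$$
\Phi_k-\Phi_{k+1}\ge\frac{\mu r_k^3}{24}>\frac{f(x_0)-f^*}{T}.
$$

This cannot happen in all $T$ rounds, since $\Phi_0-\Phi_T\le f(x_0)-f^*$. Hence $r_k\le r$ for some $k$.

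For this $k$ and $j=j(k)$, Fact 1 gives $\|g_{j,k}+H_{j,k}(y_k-x_k)\|\le Mr^2/2$ and $H_{j,k}\succeq-MrI$. Assumptions 2–4 give

$$
\|\nabla f(y_k)-g_{j,k}-H_{j,k}(y_k-x_k)\|\le\epsilon_g+\epsilon_Hr+\frac{L_2}2r^2,
\qquad
\|\nabla^2f(y_k)-H_{j,k}\|\le\epsilon_H+L_2r.
$$

Combining these estimates proves both bounds. ∎
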